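# On the worst-case complexity of the constrained Newton method for non-parametric normal mixtures

Claude

*Autonomous unpublished manuscript*

**Summary.** The CNM algorithm of Wang (2007) fits a mixing distribution by inserting every local maximum of the gradient function, taking one Newton step in the mixing proportions and deleting the points of zero mass. We show that it is not a polynomial time method. For normal location mixtures with unit variance and every large $m$, we construct a sample of size polynomial in $m$ and an initial estimate with log-likelihood gap at least $2^{-4m^5}$. In exact arithmetic, $2^{m-6}$ iterations remove at most a tenth of this gap. From the same start, inserting only one point per iteration divides the gap by $2^m$ in $O(m^3)$ iterations. If instead all maxima are inserted and nothing is deleted, accuracy $\varepsilon$ is reached on every sample in a number of iterations polynomial in the sample size, the range of the data and initial support, and $\log(1/\varepsilon)$.

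*Keywords*: Computational complexity; Constrained Newton method; Exchange algorithm; Flat likelihood; Mixture models; Non-parametric maximum likelihood

## 1. Introduction

Let $\phi$ be the standard normal density. A mixing distribution $G$ on $\mathbb R$ and observations $x_1,\dots,x_n$ determine the mixture density and log-likelihood

$$f(x;G)=\int\phi(x-\theta)\,dG(\theta),\qquad l(G)=\sum_{i=1}^n\log f(x_i;G).\tag{1}$$

The non-parametric maximum likelihood estimate (NPMLE) $\hat G$ has at most $n$ atoms (Lindsay, 1983). We measure accuracy by the gap $\Delta(G)=l(\hat G)-l(G)$. By concavity, it is controlled by the gradient function:

$$d(\theta;G)=\sum_{i=1}^n\frac{\phi(x_i-\theta)}{f(x_i;G)}-n,\qquad \Delta(G)\le\int d(\theta;G)\,d\hat G(\theta)\le\sup_\theta d(\theta;G).\tag{2}$$

Wang (2007) built the CNM algorithm on the quadratic method of Atwood (1976). It has two devices for gaining speed. Many local maxima of $d$ enter the support together, as in Lesperance and Kalbfleisch (1992), and points of zero mass leave at once. Wang proved that $\Delta\to0$. In his experiments CNM never took more than 20 iterations, appeared indifferent to flatness of the likelihood, and was several times faster than CN1, the version that inserts a single point. The question is whether this speed can be guaranteed.

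For related algorithms that optimize the masses exactly, a global rate $O(1/s)$ after $s$ iterations is known, as is eventual linear convergence at a non-degenerate solution. Flinth *et al.* (2021) proved the latter for multiple insertion without deletion. Pieper and Walter (2021) proved it for single insertion with deletion; see also Bredies *et al.* (2024) and Hnatiuk and Walter (2025). For normal mixtures, Polyanskiy and Sellke (2025) obtained quadratic convergence on generic data after an initial phase of data-dependent length. Gupta and Mukherjee (2026) gave a certified method with cost polynomial in $1/\varepsilon$. None of these results decides whether CNM is polynomial in the size of the data and $\log(1/\varepsilon)$.

This paper shows that it is not, and that the cause is the combination of its two devices. For each large $m$ we construct a sample of size $n=O(m^{36})$ and a start from which CNM, in exact arithmetic, needs more than $2^{m-6}$ iterations to halve the gap (theorem 1). The observations and the tolerance need only polynomially many digits. From the same start CN1 gains $m$ binary digits in $O(m^3)$ iterations (theorem 2), so offering the Newton step more support points can make the algorithm exponentially slower. As a complement, CNM without deletion has a polynomial iteration bound on every sample, provided that the data and initial support have polynomial range (theorem 3).

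Theorem 1 is in the tradition of Klee and Minty (1972). Its nearest precedents are the lower bounds of De Loera *et al.* (2020) for Wolfe's method and of Disser and Mosis (2026), who also treat the Lawson–Hanson algorithm. Those bounds count pivots within one finite quadratic programme. We charge nothing for solving such a programme and count the outer iterations, in which the algorithm generates its own candidate points.

The mechanism is as follows. We arrange that $m$ neighbouring atoms can move only in unison, as in the canonical representations of a moment problem (Karlin and Studden, 1966). An iterate represents all but one of them by a bracketing pair of support points. The gradient function peaks at the middle of each bracket, so every iteration halves every bracket and deletes the unused half. The atoms advance until one meets the end of its bracket, and only that one receives a new long bracket. When its turn comes again, this bracket has been halved about $m$ times.

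Sections 2 and 3 describe the Newton step and the algorithms. Section 4 specifies the example, and Section 5 proves the theorems. Section 6 discusses their scope. The sample is constructed in Appendix A.

## 2. Updating mixing proportions

Let $G$ be supported in a finite set $T$. A *Newton point* is a distribution $G'$ on $T$ that minimizes

$$\sum_{i=1}^n(r_i-1)^2,\qquad r_i=\frac{f(x_i;G')}{f(x_i;G)}-1.\tag{3}$$

This is problem (11) of Wang (2007), and any minimizer may be used. Fix $0<\alpha<\frac12$. The *constrained Newton (CN) step* moves to $G+2^{-k}(G'-G)$, where $k\ge0$ is the first integer for which $l$ increases by at least $\alpha2^{-k}\sum r_i$.

*Lemma 1.*

(a) For $\theta\in T$ we have $\sum(1-r_i)\phi(x_i-\theta)/f(x_i;G)\le\sum(1-r_i^2)$, with equality at the atoms of $G'$.

(b) The CN step increases $l$ by at least $\frac12\alpha\sum r_i^2$.

(c) If $\max|r_i|\le\frac12-\alpha$, the step ends at $G'$.

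*Proof.* Part (a) is the first-order condition for problem (3). Integrating it against $G$ gives $\sum r_i^2\le\sum r_i$. For $r\ge-1$ we have $\log(1+r/2)\ge r/2-r^2/4$. The half step therefore gains at least $\frac14\sum r_i$, so $k\le1$ and (b) follows. Under the condition in (c), $\log(1+r_i)\ge r_i-(1-\alpha)r_i^2$, so $k=0$. □

## 3. Three algorithms

Each algorithm starts from a finitely supported $G_0$ and stops if $\sup_\theta d(\theta;G_s)=0$. The first two are those of Wang (2007).

*Algorithm 1* (CNM). For $s=0,1,\dots$, carry out the following steps.

*Step 1*: form $T$ from the current set of points and all local maxima of $d(\cdot\,;G_s)$.

*Step 2*: obtain $G_{s+1}$ from $G_s$ by one CN step on $T$.

*Step 3*: delete from $T$ the points that have zero mass under $G_{s+1}$.

*Algorithm 2* (CN1). Proceed as in algorithm 1, but insert only one global maximum in step 1.

*Algorithm 3* (CNR). Proceed as in algorithm 1, but omit step 3, so that all points are retained as candidates.

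## 4. A flat likelihood

### 4.1. The sample

Let $m$ be large, and put $\tau=2^{-m^4}$ and $\zeta=\tau^{1/3}$. We write $X=O^*(Y)$ if $|X|\le\exp(Cm^2)Y$, where $C$ depends at most on $\alpha$. In particular, any quantity that is $O^*(\tau^{1/2})$ is eventually smaller than $\zeta$. A quantity is *negligible* if it is $O^*(\tau^{10m})$.

Let $z_j=\cos\{(j-1)\pi/(m-1)\}$ for $1\le j\le m$, and let $\omega(t)=\prod_j(t-z_j)$. Then $|\omega'(z_j)|=(m-1)2^{2-m}$, except at the two end points, where it is twice as large.

Let $b$ and $\kappa$ be absolute constants, chosen in Appendix A with $b$ large and $\kappa$ small. Set $K=m^6$ and $R=(K+\frac12)b$. The reference distribution $G^\circ$ has

- mass $1/(2K+1)$ at each point $y_k=kb$ with $0<|k|\le K$, and
- mass $p_j=w/\omega'(z_j)^2$ at each point $\tau z_j$, where $w$ is defined by $\sum p_j=1/(2K+1)$.

The points $y_k$ keep $f(x;G^\circ)$ of order $1/K$ throughout $[-R,R]$, which allows $n$ to be polynomial in $m$. Write

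$$\psi_\theta(x)=\frac{\phi(x-\theta)}{f(x;G^\circ)},\qquad e_G(x)=\frac{f(x;G)}{f(x;G^\circ)}-1,\qquad \langle g,g'\rangle=\frac1n\sum_i g(x_i)g'(x_i),$$

with corresponding norm $\|\cdot\|$. Note that $\psi_\theta(x)=O(K)$ for real $|x|\le R$ and $|\mathrm{Im}\,\theta|\le2$. The function $D(\theta)=1-\langle1,\psi_\theta\rangle=-d(\theta;G^\circ)/n$ will be modelled on

$$D_0(\theta)=\eta\,\omega(\theta/\tau)^2\{1+\tau(\theta/\tau)^{2m-2}\}\sigma(\theta)^2,\qquad \sigma(\theta)=\frac{\sin(\pi\theta/b)}{\pi\theta/b},\tag{4}$$

where $\eta=\kappa(\pi/b)^2R^{4-4m}\tau^{4m-3}$. Both $\eta/\tau^{4m-3}$ and its reciprocal are $O^*(1)$.

*Lemma 2.* For all large $m$ there is a sample in $[-R,R]$, of size $n=O(m^{36})$, with the following properties.

(a) $D-D_0$ is negligible on the complex disc $|\theta|\le1$, and each $D(y_k)$ is negligible.

(b) Up to a negligible error, $D\ge D_0/2$ on $[-R,R]$ and $D\ge\frac14$ on the rest of $\mathbb R$.

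(c) $\int_{-R}^Re_G^2\,dx=O^*(\|e_G\|^2+\tau^{10m})$ for every distribution $G$.

These properties persist if each observation is moved within $[-R,R]$ by at most $\tau^{10m}$.

The proof is in Appendix A. We fix such a sample. By the last assertion, its members can have $O(m^5)$ binary digits.

Three identities will be used. First, with $e=e_G$,

$$\{l(G^\circ)-l(G)\}/n=\int D\,dG+\langle1,e-\log(1+e)\rangle.\tag{5}$$

With lemma 2(b), this shows that $\Delta(G^\circ)$ is negligible. Second, if $P$ is a polynomial of degree at most $2m-2$, the residues of $P/\omega^2$ sum to 0:

$$\sum_j\left\{\frac{P'(z_j)}{\omega'(z_j)^2}-\frac{P(z_j)\omega''(z_j)}{\omega'(z_j)^3}\right\}=0.\tag{6}$$

Third, let $Z,Z'$ be independent standard normal variables. If $g$ is entire and $E|g(\theta+Z'+\mathrm iZ)|<\infty$, the mean value property gives

$$\int g^\sharp(x)\phi(x-\theta)\,dx=g(\theta),\qquad g^\sharp(x)=E\,g(x+\mathrm iZ).\tag{7}$$

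### 4.2. The central atoms move in unison

Put $t=\theta/\tau$. The $j$th *window* is $I_j=\{\theta:|t-z_j|\le\exp(-m^2)\}$. A point of this window has *coordinate* $u=(t-z_j)/\tau$. Let $S_j$ be the set of coordinates of the atoms of $G$ in $I_j$. Call a finitely supported $G$ *near-optimal* if $l(G)\ge l(G^\circ)-n\eta\tau^2$.

*Lemma 3.* If $G$ is near-optimal, then $\|e_G\|=O^*(\tau^{2m-1/2})$ and $G(I_j)=p_j+O^*(\tau)$. Moreover, there is a number $\bar u$ such that the mean coordinate of $G$ in every window is $\bar u+O^*(\tau^{1/2})$.

*Proof.* Put $W(\theta)=\sigma(\theta)^2\exp(-\theta^2/4)$. By lemma 2(b), $\eta\,\omega(t)^2W\le2D$ on $\mathbb R$, up to a negligible error. Since $e=O(K)$, we have $e^2=O(K)\{e-\log(1+e)\}$. Equation (5) therefore gives the bound on $\|e\|$, and also

$$\int\omega(t)^2W\,dG=O^*(\tau^2).\tag{8}$$

Let $P$ have degree at most $2m-2$ and coefficients $O^*(1)$, and put $g(\theta)=P(\theta/\tau)W(\theta)$. Then

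$$|g(x+\mathrm iy)|=O^*(\tau^{2-2m})(1+|x|+|y|)^{2m}\exp\{|y|+(y^2-x^2)/4\},$$

so $g^\sharp(x)=O^*(\tau^{2-2m})\exp(-x^2/5)$. By equation (7), lemma 2(c) and the Cauchy–Schwarz inequality,

$$\int g\,d(G-G^\circ)=\int g^\sharp(x)\{f(x;G)-f(x;G^\circ)\}\,dx=O^*(\tau^{3/2}),$$

because the range $|x|>R$ contributes negligibly.

The function $g$ vanishes at each $y_k$ and is $O^*(\omega^2W)$ outside the windows. In $I_j$ it equals $P(z_j)+P'(z_j)(t-z_j)+O^*(\omega^2+\tau^2)$. Put $A_j=G(I_j)-p_j$ and $B_j=\int_{I_j}(t-z_j)\,dG$. Equation (8) yields $B_j=O^*(\tau)$ and

$$\sum_j\{A_jP(z_j)+B_jP'(z_j)\}=O^*(\tau^{3/2}).\tag{9}$$

Taking $P=\omega^2/(t-z_j)^2$ gives $A_j=O^*(\tau)$. The polynomial $P=\omega^2/(t-z_j)-\omega^2/(t-z_k)$ also has degree at most $2m-2$, and it gives $B_j/p_j-B_k/p_k=O^*(\tau^{3/2})$. The mean coordinate in $I_j$ is $B_j/\{\tau G(I_j)\}$, and the result follows. □

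### 4.3. The gradient function at an iterate

Call a near-optimal $G$ an *iterate on* $T$ in either of two cases:

- it results from a CN step on $T$ from a near-optimal $G^-$;
- it maximizes $l$ among distributions on $T$, in which case we put $G^-=G$.

Let $T_j$ be the set of coordinates of $T\cap I_j$. The iterate is *regular* if every $T_j$ lies in $[-m^2,m^2]$ and at most one $S_j$ is a singleton.

*Lemma 4.* If $G$ is a regular iterate, $d(\cdot\,;G)$ has exactly one local maximum in each window. Denote its coordinate by $c_j$. Then the following hold.

(a) $|\sum_jc_j|\le\zeta$.

(b) $S_j$ consists of one point or of two adjacent points of $T_j$.

(c) Let $a\in S_j$ and $a'\in T_j$. Then $c_j\ge(a+a')/2-\zeta$ if $a'<a$, and $c_j\le(a+a')/2+\zeta$ if $a'>a$.

In particular, if $S_j$ is a pair, $c_j$ is within $\zeta$ of its midpoint.

*Proof.* Since $\Delta(G^-)=O^*(\eta\tau^2)$, parts (b) and (c) of lemma 1 show that a CN step from $G^-$ is a full step. Thus in both cases lemma 1(a) holds with $G^-,G$ in place of $G,G'$. Write $e=e_G$ and $e^-=e_{G^-}$, and put

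$$r=\frac{e-e^-}{1+e^-},\qquad \rho=\frac{e+(e^-)^2}{(1+e^-)^2},\qquad F(\theta)=D(\theta)+\langle\rho,\psi_\theta\rangle-\|r\|^2.$$

Then $1-\rho=(1-r)/(1+e^-)=(1-r^2)/(1+e)$. Lemma 1(a) says that $F\ge0$ on $T$ and $F=0$ at the atoms of $G$. Also

$$-d(\theta;G)/n=F(\theta)+\|r\|^2-\langle r^2/(1+e),\psi_\theta\rangle.\tag{10}$$

By lemma 3, $r$ and $\rho$ are $O^*(\tau^{2m-1/2})$ at every observation.

Put $\Phi(t)=F(\tau t)/\eta$, and expand $\langle\rho,\psi_\theta\rangle$ about 0 to degree $2m-2$. For $|\theta|\le1$ the remainder contributes $O^*(\tau^{3/2})|t|^{2m-1}$ to $\Phi$. Hence, on the complex disc $|t|\le3$,

$$\Phi(t)=\omega(t)^2\{1+O^*(\tau)\}+q(t)+O^*(\tau^{3/2}).\tag{11}$$

Here $q$ is a real polynomial of degree at most $2m-2$. The error terms are analytic, so their first two derivatives obey the same bounds for $|t|\le2$.

We next bound $q$. By regularity we can choose one atom from some window $I_i$ and two from every other window. Let $\Pi$ be the monic polynomial whose roots are these $2m-1$ values of $t$. Then $\omega^2=(t-z_i)\Pi+O^*(\tau)$ on the disc. Since $\Phi$ vanishes at the roots of $\Pi$, the polynomial $q$ interpolates there an analytic function of size $O^*(\tau)$. Hermite's integral formula on the circle $|t|=3$, where $|\Pi|\ge1$, shows that the coefficients of $q$ are $O^*(\tau)$.

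Evaluating equation (11) at an atom in $I_j$ now gives $q(z_j)=O^*(\tau^{3/2})$. Put $c_j^\circ=-q'(z_j)/\{2\tau\omega'(z_j)^2\}$. These numbers are $O^*(1)$, and equation (6) gives $\sum c_j^\circ=O^*(\tau^{1/2})$. Differentiating equation (11), we obtain for $u=O^*(1)$

$$\frac{d}{du}\Phi(z_j+\tau u)=2\tau^2\omega'(z_j)^2\{u-c_j^\circ+O^*(\tau^{1/2})\}.\tag{12}$$

Also $\Phi''=(\omega^2)''+O^*(\tau)\ge\omega'(z_j)^2$ throughout the window.

After division by $\eta$, the last term of equation (10) has first and second $t$-derivatives $O^*(\tau^3)$. So $d$ is strictly concave on $I_j$, with maximum at $c_j=c_j^\circ+O^*(\tau^{1/2})$. This proves (a). Part (b) holds because $\Phi$ is strictly convex on the window, non-negative on $T$ and zero at the atoms. Part (c) follows by integrating equation (12) from $a$ to $a'$. □

To study CN1 we also need the heights of the maxima. Let $h_j$ be the distance from $c_j$ to $S_j$.

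*Lemma 5.* Suppose that $G$ and $G^-$ are both regular iterates whose atoms outside the windows are among the $y_k$. Then

$$\max_{\theta\in I_j}d(\theta;G)=n\eta\tau^2\omega'(z_j)^2\{h_j^2+O^*(\tau^{1/2})\},$$

and $d(\theta;G)\le O^*(\eta\tau^{5/2})$ outside the windows.

*Proof.* We first show that every $y_k$ is an atom. Regard the windows as a single point $y_0=0$. Then $f(x;G)-f(x;G^\circ)=\sum_k\mu_k\phi(x-y_k)+O(\tau)$, where the $\mu_k$ are differences of masses. Since $b$ is large, the term with the largest $|\mu_k|$ is at least twice the sum of the other terms' moduli when $|x-y_k|\le1$. Lemmas 2(c) and 3 give $\max|\mu_k|=O^*(\tau)$. Hence $y_k$ is an atom and $F(y_k)=0$ for all $k\ne0$.

By equation (12),

$$\Phi(z_j+\tau u)=\tau^2\omega'(z_j)^2\{(u-c_j)^2-h_j^2+O^*(\tau^{1/2})\}.$$

In particular, $a^2=h_j^2-c_j^2+2c_ja+O^*(\tau^{1/2})$ for $a\in S_j$. Up to errors $O^*(\eta\tau^{5/2})$, therefore,

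$$\int F\,dG^\circ=\eta\tau^2w\sum_j(c_j^2-h_j^2),\qquad \int D\,dG=\eta\tau^2w\sum_j(h_j^2-c_j^2+2c_j\bar u).$$

Now $\int F\,dG=\int D\,dG^\circ=0$ and $\sum c_j=O^*(\tau^{1/2})$. It follows that

$$\langle\rho,e\rangle=\int(F-D)\,d(G-G^\circ)=O^*(\eta\tau^{5/2}).$$

As $\rho=e+O^*(\tau^{4m-1})$, we obtain $\|e\|^2=O^*(\eta\tau^{5/2})$. The same argument applies to $G^-$, so $\|r\|^2$ and $\|\rho\|^2$ obey this bound too. Equation (10) becomes $-d/n=F+O^*(\eta\tau^{5/2})$, which gives the first assertion.

It remains to bound $F$ from below outside the windows. If $|\theta|\le1$, then

$$\Phi(t)\ge\omega(t)^2\sigma(\theta)^2-O^*(\tau)(1+|t|)^{2m-1}>0.$$

If $|\theta|\ge1$, let $v$ be the smaller of 1 and the distance from $\theta$ to the nearest $y_k$. Up to negligible errors, lemma 2 gives $D(\theta)\ge\exp(-Cm^2)v^2$, and $F(y_k)=0$ gives $F(\theta)-D(\theta)=O^*(\|\rho\|v)$. Minimizing over $v$ yields $F\ge-O^*(\eta\tau^{5/2})$. □

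### 4.4. The initial estimate

Put $\delta=2^{1-m}$, $N=\lceil m^3\log m\rceil$ and $\gamma=2^{-m-N}/(4m)$. Define offsets $\nu_j=(2j-m-1)\gamma$, which sum to 0 and serve only to exclude ties for CN1. Let $T^0$ consist of the points $y_k$ and the points in the windows with coordinates

$$T_1^0=\{1+\nu_1\},\qquad T_j^0=1+(j-1)\delta+\nu_j+\{0,\,-2^{1-j}m\}\quad(2\le j\le m).\tag{13}$$

Each pair brackets $1+\nu_1$ with a margin of at least $\delta/2$ on both sides. Let $G_0$ maximize $l$ among distributions on $T^0$, and write $\Delta_*=n\eta\tau^2wm$.

*Lemma 6.* Every regular iterate satisfies $\Delta(G)\ge\{\bar u^2-o(1)\}\Delta_*$. The distribution $G_0$ is a regular iterate with $S_j=T_j^0$, and $\Delta(G_0)=\{1+o(1)\}\Delta_*\ge2^{-4m^5}$.

*Proof.* At coordinates $|u|\le m^2$ we have $D=\eta\tau^2\{\omega'(z_j)^2u^2+O^*(\tau)\}$. The lower bound follows from equation (5), lemmas 2(b) and 3, and Jensen's inequality.

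For the upper bound we construct a competitor $H$ on $T^0$, with the same masses as $G^\circ$ at the $y_k$. Begin by giving window $j$ the mean coordinate $1+\nu_1$ and the total mass

$$p_j-\tau w(1+\nu_1)\,\omega''(z_j)/\omega'(z_j)^3.$$

Each of its points then has mass at least $p_j\delta/(4m)$. By equation (6), the moments in $t$ of orders $0,\dots,2m-2$, taken over the windows, differ from those of $G^\circ$ by $O^*(\tau^2)$. The Lagrange polynomials of the $2m-1$ points have coefficients $O^*(1/\tau)$. Changing the masses by $O^*(\tau)$ therefore matches these moments exactly and preserves positivity. This defines $H$.

Only the Taylor remainder of $\psi_\theta$ after degree $2m-2$ contributes to $e_H=\int\psi_\theta\,d(H-G^\circ)$. On the windows this remainder and its $t$-derivative are $O^*(\tau^{2m-1})$. The window masses and the values of $t$ differ from those of $G^\circ$ by $O^*(\tau)$. Thus $\|e_H\|^2=O^*(\tau^{4m})=O^*(\eta\tau^3)$.

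In each window the coordinate has mean $1+o(1)$ and variance $O(m^2\delta)$ under $H$. Equation (5) now gives $\Delta(G_0)\le\Delta(H)=\{1+o(1)\}\Delta_*$. Since $wm\to0$, $G_0$ is near-optimal. Lemma 3 forces $\bar u=1+\nu_1+O^*(\tau^{1/2})$, and hence $S_j=T_j^0$. Finally, $\Delta_*\ge\tau^{4m-1}\exp(-Cm^2)$. □

## 5. Speed of convergence

### 5.1. Inserting all maxima and deleting

*Theorem 1.* For all sufficiently large $m$, take the sample of lemma 2 and the start $G_0$ of Section 4.4. Then the iterates of CNM satisfy

$$\Delta(G_s)\ge0.9\,\Delta(G_0)\qquad\text{for }0\le s\le2^{m-6}.$$

The same holds if the CN step is replaced by exact maximization of $l$ over distributions on $T$.

*Proof.* Since $l$ never decreases, every $G_s$ is an iterate in the sense of Section 4.3. Say that window $j$ has *age* $(s+j-1)\bmod m$ at time $s$. For $1-m\le i<0$, put $a_i=1-i\delta+\nu_{1-i}$ and $Y_i=m/2$. We prove by induction that $G_s$ is regular and has the following form.

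(i) The window of age 0 has a single atom. We call its coordinate $a_s$, and write $a_s-Y_s$ for that of the local maximum. If $s\ge1$, this atom was the lower atom of the same window at time $s-1$.

(ii) The window of age $k\ge1$ has two atoms. The upper one is at $a_{s-k}$, and the lower one is within $2\zeta$ of $a_{s-k}-2^{1-k}Y_{s-k}$.

Lemma 6 gives the case $s=0$. Assume that the description holds up to time $s$.

*The recursion.* Put $\xi=8^{-m}$, which is much larger than $m\zeta$ and $m|\nu_j|$. By lemma 4(c), the local maximum in the window of age $k$ is within $2\zeta$ of $a_{s-k}-2^{-k}Y_{s-k}$. Put $A_i=a_i+\dots+a_{i-m+1}$. Lemma 4(a) and property (i) give

$$\sum_{k=0}^{m-1}2^{-k}Y_{i-k}=A_i+O(\xi)\qquad(0\le i\le s),\tag{14}$$

$$a_i=a_{i-m}-2\delta Y_{i-m}+O(\xi)\qquad(1\le i\le s).\tag{15}$$

Define $a_{s+1},\dots,a_{s+m}$ provisionally by equation (15) without its error term. Equation (14) gives $Y_0=m/2+O(m^2\delta)$. Subtracting half of its instance at $i-1$ from its instance at $i$, and using equation (15), gives

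$$Y_i=\tfrac12A_i-\tfrac12\delta Y_{i-m}+O(\xi)\qquad(1\le i\le s).\tag{16}$$

We claim that, for all the terms now defined,

$$\tfrac34\delta\le a_i-a_{i+1}\le\tfrac54\delta,\qquad a_i\ge0.96,\qquad 0.47m\le Y_i\le0.51m.\tag{17}$$

Write $g_i=a_i-a_{i+1}$. For $i\le0$ we have $g_i=\delta+O(\xi)$. We argue by induction on $i$. As long as the first bound in (17) holds, the $a_i$ lie between $1-5/128-o(1)>0.96$ and $1+m\delta$. Equation (16) then gives the bound on $Y_i$. With equation (15), it also gives $|Y_{i+1}-Y_i|\le0.6m\delta$ for $i\ge1$. This difference is $O(m^2\delta)$ for $i=-1,0$ and is zero for smaller $i$. Now

$$g_{i+m}=g_i+2\delta(Y_{i+1}-Y_i)+O(\xi).$$

Summing over at most $2^{m-6}/m+2$ such steps shows that the next $g_i$ differs from $\delta$ by at most $\delta/16+o(\delta)$. This proves (17).

*The next iteration.* We continue to use the ages at time $s$. Step 1 adds exactly one point to each window. The candidates, all in $[-m^2,m^2]$, are as follows.

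- Age 0 has the two candidates $a_s-Y_s$ and $a_s$.
- Age $m-1$ has three. The lowest is $a_{s+1}+O(\xi)$, and the middle one exceeds $a_s+\delta$.
- Age $k$, for $1\le k\le m-2$, has three. The highest is $a_{s-k}\ge a_s+\frac34\delta$. Since $2^{-k}\ge2\delta$, the middle one is at most $a_{s-k+m}+O(\xi)\le a_{s+1}-\frac34\delta+O(\xi)$.

Apply lemma 3 to $G_{s+1}$. The windows of ages 0 and $m-1$ force

$$a_{s+1}-O(\xi)\le\bar u\le a_s+O(\xi).$$

No window of intermediate age has a candidate within $\delta/2$ of this range, so none has a single atom. A single atom at age 0 could only be $a_s$, and a single atom at age $m-1$ could only be the lowest candidate. These two possibilities exclude each other. Thus $G_{s+1}$ is regular. By lemma 4(b), each window of intermediate age keeps precisely its upper two candidates.

Now compare the new local maxima with the old ones, using lemma 4(c). At intermediate ages they fall by at most $\zeta$. At age 0 the point $a_s$ is still an atom, so the maximum rises by at least $Y_s/2-\zeta$. If the oldest window had two atoms, its maximum would fall by at most $m\delta$. Then $\sum c_j$ would rise by more than $m/5$, contradicting lemma 4(a).

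The oldest window therefore keeps only its lowest candidate, and the youngest keeps both of its candidates. This is the description (i) and (ii) at time $s+1$, and the induction is complete.

At time $s$ we have $\bar u=a_s+o(1)\ge0.96-o(1)$. Since $0.96^2>0.9$, lemma 6 proves the theorem. □

### 5.2. Inserting one maximum and deleting

*Theorem 2.* For all sufficiently large $m$, with the same sample and start, CN1 reaches within $O(m^3)$ iterations an estimate that satisfies

$$\Delta(G_s)\le\sup_\theta d(\theta;G_s)\le2^{-m}\Delta(G_0).$$

*Proof.* Put $\bar h=\max_jh_j$. We follow the algorithm for at most $N$ iterations, stopping when $\bar h\le2^{-m}$. Before then, lemma 5 shows that the inserted point is one of the $c_j$, with $h_j\ge\bar h/3$. In particular, no new point appears outside the windows. The regularity that this lemma needs is verified inductively in what follows.

*Removing the error terms.* We claim that at time $s$ the points of $S_j$ and the number $c_j$ are within $\epsilon_s=(2m)^{s+1}\zeta$ of the lattice $2^{-m-s}\mathbb Z+\nu_j$. This holds at $s=0$ by equation (13) and lemma 4. Note that $m\epsilon_N=o(\gamma)$.

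If the claim holds at time $s$, then candidates in different windows have coordinates more than $\gamma$ apart. By lemma 3, at most one of the next sets $S_j$ is a singleton. Lemma 4(c) determines the new $c_j$ of each pair to within $\zeta$. Lemma 4(a) then determines that of the singleton, if there is one. Since $\sum\nu_j=0$, the claim follows at time $s+1$.

Round all coordinates to these lattices, and from now on let $h_j$ and $\bar h$ refer to the rounded values. The relations of lemma 4 become exact. Thus $\sum c_j=0$, and each point of $S_j$ is a nearest point of $T_j$ to $c_j$. A pair has the form $c_j\pm h_j$.

*One iteration.* Put $\Lambda=\sum h_j$, which is initially at most $2m$. Suppose that $c_j$ is inserted. There are two types of iteration.

Type 1: another window $i$ has a singleton. It remains the only singleton, so window $j$ keeps one half of its bracket. Then $h_j$ is halved, while $c_j$ and $c_i$ move by $h_j/2$ in opposite directions. Hence $\Lambda$ does not increase, and the sum of the $h_k$ over pairs falls by $h_j/2$.

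Type 2: all other windows have pairs. If they all keep them, then $c_j$ does not move. It becomes the only atom of its window, and $\Lambda$ falls by $h_j$. Otherwise one window $k\ne j$ acquires a singleton, and window $j$ has a pair of half-length $h_j/2$. Both $c_j$ and $c_k$ move by $h_j/2$, so $h_k$ becomes $|h_k-h_j/2|$. Then $\Lambda$ falls by $\min(h_j,2h_k)$.

Consequently $\Lambda\le2m$ throughout. Since $|c_j-\bar u|\le h_j+o(1)$ and $\sum c_j=0$, we have $|\bar u|\le2+o(1)$. All candidates for the next iteration therefore have coordinates at most $4m+3$ in modulus. This completes the verification of regularity.

*Counting.* Suppose that $\Lambda\le2mx$ at some time, where $x\ge2^{-m}$. Consider the ensuing phase during which $\bar h>x$. Every selected $h_j$ is at least $x/3$, and every pair created has half-length at least $x/6$.

An iteration of type 2 thus either lowers $\Lambda$ by at least $x/3$ or destroys a pair that predates the phase. There are at most $7m$ such iterations. An iteration of type 1 lowers the sum over pairs by at least $x/6$, so at most $12m$ occur consecutively. The phase ends after $O(m^2)$ iterations, with $\Lambda\le m\bar h\le mx$.

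Apply this with $x=1,\frac12,\dots,2^{-m}$. After $O(m^3)<N$ iterations we have $\bar h\le2^{-m}$. Since $\omega'(z_j)^2=w/p_j\le4m(2K+1)w$, lemmas 5 and 6 give $\sup_\theta d(\theta;G_s)=O(K4^{-m})\Delta(G_0)$. Inequality (2) finishes the proof. □

### 5.3. Inserting all maxima and retaining

The last result does not use the construction above. Its counting argument follows an idea of Clarkson (1995): each unsuccessful round violates one of the few constraints that determine the optimum.

*Theorem 3.* In model (1), let the sample and the finite support of $G_0$ lie in $[-R,R]$, where now $R\ge1$ is arbitrary. For $0<\varepsilon\le1$, put $L=R^2+\log(n/\varepsilon)$. Then CNR achieves $\Delta(G_s)\le\varepsilon$ within $CnL^3$ iterations, where $C$ depends only on $\alpha$.

*Proof.* We have $\Delta(G_0)\le2nR^2$. Consider an iteration on a set $T$ that ends at $G$ with $\Delta=\Delta(G)>\varepsilon$. By lemma 1(b), only $O(nL)$ such iterations can have

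$$\sum r_i^2\ge\min\{(\tfrac12-\alpha)^2,\ \Delta/(4n)\}.$$

Every other iteration takes a full step. Lemma 1(a) then gives $\sum(1-r_i^2)\phi(x_i-\theta)/f(x_i;G)\le n$ on $T$, and hence $d(\cdot\,;G)\le\Delta/3$ on $T$.

By inequality (2), some atom $\theta^*$ of $\hat G$ has $d(\theta^*;G)\ge\Delta$. Charge the iteration to this atom. Put $g=d(\cdot\,;G)-\Delta/2$, and let $J$ be the component of $\{g>0\}$ that contains $\theta^*$. This interval misses $T$. It lies in $(-3R,3R)$, because $d\le0$ outside that range. Let $c$ maximize $g$ on $J$. Then $g(c)\ge\varepsilon/2$, and $c$ is inserted at the next iteration.

The function $g$ is entire and is at most $n\exp\{O(R^2)\}$ in modulus on the disc $|\theta|\le6R$. A Taylor polynomial $P$ of degree $M=O(L)$ therefore approximates it within $\varepsilon/8$ on $[-3R,3R]$. On $J$ we have $|P|\le\frac54g(c)$, and $P(c)$ exceeds the value of $P$ at either end by at least $\frac12g(c)$. Markov's inequality states that $\max_J|P'|\le2M^2|J|^{-1}\max_J|P|$. It follows that $c$ is at least $|J|/(5M^2)$ from both ends of $J$.

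Let $A$ and $B$ be the distances from $\theta^*$ to the nearest points of $T\cup\{\pm3R\}$ on its left and right. Inserting $c$ divides $AB$ by at least $1+1/(5M^2)$. Since nothing is deleted, $AB$ never increases, and it is initially at most $9R^2$.

Whenever $\theta^*$ is charged, the bound $|g'|\le n\exp(2R^2)$ gives $A,B\ge\varepsilon\exp(-2R^2)/(2n)$. Each of the at most $n$ atoms of $\hat G$ is therefore charged $O(L^3)$ times. □

## 6. Remarks

For the example of Section 4 with $\varepsilon=2^{-m}\Delta(G_0)$, the quantities $n$, $R$ and $\log(1/\varepsilon)$ are polynomial in $m$. Both CN1 and CNR then need polynomially many iterations, whereas CNM needs more than $2^{m-6}\ge\exp(cn^{1/36})$, for an absolute constant $c>0$. The exponents have not been optimized.

The unresolved gap need not be small. Giving every observation the same frequency leaves the iterates unchanged and multiplies $\Delta$ by that frequency. With frequency $2^{5m^5}$, the frequency table still has polynomial length in bits, and CNM is more than $0.9\times2^{m^5}$ log-likelihood units from the maximum after $2^{m-6}$ iterations.

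Theorem 1 is a worst-case result for the algorithm as mathematically defined. Both the sample and the start are constructed, at scales far below double precision. It does not describe random samples or default starting grids, and it does not cover variants that move or merge support points. Theorem 2 concerns this example only and is not a general bound for CN1.

## Appendix A: Proof of lemma 2

We first construct a continuous distribution of observations and then discretize it. In Section A.1, the constants $c$ and $C$ do not depend on $b$ or $m$.

### A.1. A continuous distribution

Uniformly for complex $|\theta|\ge1$, equation (4) gives

$$D_0(\theta)=\{1+o(1)\}\,\kappa(\theta/R)^{4m-4}\sin^2(\pi\theta/b).$$

Take $b\ge2\pi$. With the maximum principle on the unit disc, we obtain $|D_0(x+\mathrm iy)|\le2\kappa\exp\{(|x|-R)_++2|y|\}$. Hence $|D_0^\sharp(x)|\le C\kappa\exp\{(|x|-R)_+\}$. Fix $\kappa$ so that $C\kappa E\exp|Z|\le\frac14$. Then $|D_0^\sharp|\le\frac14$ on $[-R,R]$.

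Put $Q(\theta)=\exp(|\theta|-R)$. For $1\le|\theta|\le R$ we have $(|\theta|/R)^{4m-4}\ge Q(\theta)$, by concavity of the logarithm and comparison at the two ends. Thus

$$D_0(\theta)\ge cb^{-2}Q(\theta)\,\mathrm{dist}(\theta,b\mathbb Z)^2\qquad(1\le|\theta|\le R).\tag{18}$$

Truncating $1-D_0^\sharp$ to $[-R,R]$ produces the error

$$U(\theta)=\int_{|x|>R}\{1-D_0^\sharp(x)\}\phi(x-\theta)\,dx.$$

For $|\theta|\le R$, the conditional overshoot of an $N(\theta,1)$ variable beyond either end is stochastically at most $|Z|$. Our choice of $\kappa$ therefore makes $U(\theta)\ge0$. On the same range, $U$, $U'$ and $U''$ are bounded by $C\exp\{-(R-|\theta|)^2/3\}$. If $|\theta|\le Kb+1$ and $b$ is large, this is at most $C\exp(-2b)Q(\theta)$.

We cancel this error at the lattice points by adding

$$v(x)=\sum_{|k|\le K}\{\beta_k+\beta_k'(x-kb)\}\,\mathbf 1(|x-kb|\le1).$$

Put $V=v*\phi$, and require $V=U$ and $V'=U'$ at every $kb$ with $|k|\le K$. The diagonal blocks of this linear system all equal the invertible matrix $\mathrm{diag}(\int_{-1}^1\phi,\int_{-1}^1x^2\phi)$. In the norm $\max_k(|\beta_k|+|\beta_k'|)/Q(kb)$, the off-diagonal part has norm at most

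$$C\sum_{i\ge1}\exp\{ib-(ib-1)^2/3\},$$

which tends to 0 as $b\to\infty$. For large $b$, a Neumann series gives a solution with $|\beta_k|+|\beta_k'|\le C\exp(-2b)Q(kb)$. Consequently $V$, $V'$ and $V''$ are bounded by $C\exp(-2b)Q(\theta)$.

The function $\chi=1-D_0^\sharp+v$ lies between $\frac12$ and $\frac32$ on $[-R,R]$. By equation (7),

$$D_1(\theta):=1-\int_{-R}^R\chi(x)\phi(x-\theta)\,dx=D_0(\theta)+U(\theta)-V(\theta).$$

In particular, $D_1(y_k)=0$. We check four ranges, fixing $b$ sufficiently large.

- On the complex unit disc, $U$ and $V$ are $O\{\exp(-R)\}$ and hence negligible.
- For $1\le|\theta|\le Kb+1$, the double zeros of $U-V$ give $|U-V|\le C\exp(-b)Q(\theta)\,\mathrm{dist}(\theta,b\mathbb Z)^2$. By inequality (18), this is at most $D_0/2$.
- For $Kb+1\le|\theta|\le R$, we have $U\ge0$, and inequality (18) gives $|V|\le D_0/2$.
- For $|\theta|\ge R$, we have $D_1\ge1-\frac32\cdot\frac12=\frac14$.

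Thus $D_1$ has properties (a) and (b) of the lemma.

### A.2. Discretization

Put $p(x)=\chi(x)f(x;G^\circ)$ on $[-R,R]$. Its integral is $1-\int D_1\,dG^\circ$, which differs negligibly from 1. The function $Kp$ lies between two positive absolute constants.

We use the following case of theorem 1.1 of Gilboa and Peled (2017), which builds on Kane (2015). If a probability density on a compact interval has ratio of supremum to infimum at most $B$, then for each $M$ there are at most $C(B)M^2$ nodes in the interval whose equally weighted average integrates all polynomials of degree at most $M$ exactly. Apply this to the normalization of $p$ with $M=\lceil R^3\rceil$, and take the nodes as the sample. Then $n=O(R^6)=O(m^{36})$.

Suppose that $|\mathrm{Re}\,x|\le R+1$ and $|\mathrm{Im}\,x|\le1/(3R)$. Every term of $f(x;G^\circ)$ then has argument in $[-1,1]$, so $1/f(x;G^\circ)=O(K)$. On this rectangle, $\psi_\theta$ and $e_G^2$ are therefore analytic and $O(K^2)$. This holds uniformly over all $G$, all real $\theta$ and all complex $|\theta|\le1$.

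By Bernstein's theorem on analytic functions, each has a polynomial approximation of degree $M$ on $[-R,R]$ with error $O(K^2R^2)\exp\{-M/(4R^2)\}$, which is negligible. Up to negligible errors, it follows that

$$\langle1,\psi_\theta\rangle=\int\psi_\theta\,p\,dx=1-D_1(\theta),\qquad \|e_G\|^2=\int e_G^2\,p\,dx.$$

The first relation transfers (a) and (b) to $D$, and the second proves (c). By Cauchy's estimate, the $x$-derivatives of these integrands are $O(K^2R)$. Moving the observations by at most $\tau^{10m}$ therefore changes the averages negligibly. □
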